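# No parasitic local minima in the unconstrained least-square identification of a scalar diffusion coefficient from exact, source-free interior data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the output least-square estimation of a scalar coefficient $a$ in $\operatorname{div}(a\nabla u)=0$ from $L^2$ observations of finitely many states, in any dimension $d\ge2$. The states are observed throughout the zone where $a$ is unknown, and this zone contains no source. For exact data, we prove that every local minimizer over the open set of bounded measurable coefficients with positive lower bound fits the data. Every other stationary point is a strict saddle. Nothing is assumed about the size or regularity of the coefficients, the number of experiments, or the critical points of the states. The proof exploits the infinite curvature that puts this problem out of reach of "size × curvature" conditions.

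The absence of parasitic minima extends to the simultaneous estimation of a positive absorption coefficient, and to the diffusion model of photoacoustics with bounded Dirichlet illuminations, one of them uniformly positive. For smooth Dirichlet problems whose true states have a Jacobian matrix of rank $d$, we deduce that the Tychonov functional has exactly one local minimizer in any prescribed large Sobolev ball. This holds once the regularization parameter is small and the noise is at most proportional to it.

**Key words:** non-linear least squares, parameter estimation, local minima, homogenization, regularization.

## 1 Introduction

Anyone who estimates a coefficient by output least squares needs to know whether the error function has parasitic local minima. Chavent [1] excluded them when the output set is small compared with the radii of curvature of its paths. He also explained why the smallest such radius should be expected to vanish when the unknown is a function, citing the diffusion coefficient of an elliptic equation as the model case. What remained available in that case was a Tychonov term larger than a threshold, which grows with the size of the admissible set.

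Later work on the model problem has gone in three directions.

- The geometrical theory was applied to $H^1$ observations in dimensions one and two, under restrictions on the admissible set [2] [3] [4].
- Stability estimates give local convergence or local convexity near the true coefficient [5] [6].
- Global guarantees were obtained by replacing the output error with another functional [7] [8], most recently in [9], where the non-convexity of the output error is the stated motivation.

For boundary data, [10] excludes parasitic stationary points for radial conductivities with two unknowns and two measurements. For interior data and a single experiment, stationarity is a transport equation for the adjoint state, and it forces a zero residual when the flow lines reach a Dirichlet boundary. With several experiments the problem is overdetermined and this argument is lost. We know of no earlier global result for the $L^2$ error in that case.

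We show that infinite curvature removes the parasitic minima. For exact data, with no source in the observed zone where the coefficient is unknown and no active bound on the coefficient, every local minimum is global (Theorem 4.1). Paragraph 5 draws the consequence for noisy, regularized problems, under smoothness and rank conditions.

The proof has three steps.

1. Oscillating perturbations show that a certain matrix, built from the states and adjoint states, vanishes at a local minimum. This matrix, and the use of layered perturbations, are classical in optimal design [11] [12] [13].
2. Its vanishing forces the residual to be pointwise normal to the surface traced by the states. For smooth coefficients this reflects the invariance of the equation under changes of variables, observed by Tartar (see [14]). For measurable coefficients we give a blow-up argument in two points.
3. An energy identity shows that the difference of two attainable outputs cannot be normal in this sense unless it is zero.

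The rough case of the second step, the third step, and the resulting theorems are the contribution of this paper.

## 2 The identification problem

We are given

$$
\begin{cases}
\Omega & \text{a bounded connected Lipschitz domain of }\mathbb R^d,\ d\ge2,\\
D & \text{a non-empty open subset of }\Omega\text{, possibly }\Omega\text{ itself},\\
\mathcal V & \text{a closed subspace of }H^1(\Omega)\text{ containing }H^1_0(\Omega),\\
&\text{on which }\|\nabla\cdot\|_{L^2}\text{ is equivalent to the }H^1\text{ norm},\\
\gamma_j\in H^1(\Omega),\ \ell_j\in\mathcal V' & \text{the boundary data and load of experiment }j=1,\dots,m,\\
w\in L^\infty(\Omega) & \text{an observation weight, with }w\ge0\text{, and }w>0\text{ a.e. in }D.
\end{cases}\tag{2.1}
$$

This covers Dirichlet and mixed boundary conditions. The coefficient is unknown in $D$ and has a known value $\bar a$ elsewhere:

$$
C=\{a\in L^\infty(\Omega):\ \operatorname{ess\,inf}a>0,\ \ a=\bar a\text{ a.e. in }\Omega\setminus D\}.\tag{2.2}
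$$

We set

$$
B(u,\zeta)=\int_\Omega(a\nabla u\cdot\nabla\zeta+q\,u\,\zeta),\qquad q\in L^\infty(\Omega),\ q\ge0.\tag{2.3}
$$

Paragraph 3 holds for any such $q$. Afterwards $q=0$, except in Theorems 4.2 and 4.3. The output $\varphi(a)=u=(u_1,\dots,u_m)$ is defined by

$$
u_j\in\gamma_j+\mathcal V,\qquad B(u_j,\zeta)=\ell_j(\zeta)\quad\forall\zeta\in\mathcal V.\tag{2.4}
$$

It depends smoothly on the coefficients in the $L^\infty$ norm. Given data $z$ in $F=L^2(\Omega,w\,dx)^m$, the problem is to minimize over $C$

$$
J(a)=\tfrac12\|\varphi(a)-z\|_F^2.\tag{2.5}
$$

The experiments are called *source-free* if

$$
\ell_j(\eta)=0\qquad\forall\eta\in C_c^\infty(D),\quad j=1,\dots,m.\tag{2.6}
$$

They may then be driven from the boundary, or by sources placed where the coefficient is known.

**Definition 2.1** *(Second-order point)* A coefficient $a\in C$ is *stationary* if $J'(a)h=0$ for all $h\in C_c^\infty(D)$. It is a *second-order point* if, in addition, $J''(a)(h,h)\ge0$ for all such $h$. A stationary point that is not a second-order point is a *strict saddle*.

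If $t=0$ is a local minimizer of $t\mapsto J(a+th)$ for each $h\in C_c^\infty(D)$, then $a$ is a second-order point. Our results therefore apply to local minimizers in $C$ for any of the usual norms.

For $\mathbb R^m$-valued functions we write $u\cdot p=\sum u_jp_j$, $\nabla u:\nabla p=\sum\nabla u_j\cdot\nabla p_j$ and $B(u,p)=\sum B(u_j,p_j)$.

## 3 Oscillating paths and their geometry

As in [1], we consider the paths $t\mapsto\varphi(a+th)$. Their velocity $V$ and acceleration $A$ at $t=0$ belong to $\mathcal V^m$ and satisfy

$$
B(V_j,\zeta)=-\int h\,\nabla u_j\cdot\nabla\zeta,\qquad B(A_j,\zeta)=-2\int h\,\nabla V_j\cdot\nabla\zeta\qquad\forall\zeta\in\mathcal V.\tag{3.1}
$$

We define the adjoint state $p\in\mathcal V^m$ and a symmetric matrix field $M$ by

$$
B(p_j,\zeta)=\int w(u_j-z_j)\zeta\quad\forall\zeta\in\mathcal V,\qquad
M=\tfrac12\sum_j(\nabla u_j\otimes\nabla p_j+\nabla p_j\otimes\nabla u_j).\tag{3.2}
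$$

Then

$$
\begin{cases}
J'(a)h=-\displaystyle\int h\operatorname{tr}M,\\[2mm]
J''(a)(h,h)=\|V\|_F^2+\langle u-z,A\rangle_F,\\[1mm]
\langle u-z,A\rangle_F=-2\displaystyle\int h\,\nabla V:\nabla p.
\end{cases}\tag{3.3}
$$

In a rapidly oscillating direction the velocity disappears from the $L^2$ norm, while the acceleration need not.

**Lemma 3.1** *Let $\chi\in C_c^\infty(D)$ and $|\xi|=1$. Let $V^N,A^N$ correspond to $h_N=\sqrt2\,\chi\cos(N\xi\cdot x)$. Then, as $N\to\infty$,*

$$
\|V^N\|_F\to0,\qquad\langle u-z,A^N\rangle_F\to2\int\frac{\chi^2}{a}\,\xi\cdot M\xi.\tag{3.4}
$$

**Proof.** We fix $j$ and omit it. Given $\tau>0$, choose $\psi\in C_c^\infty(D)$ within $\tau$ of $\chi(\xi\cdot\nabla u)/a$ in $L^2$. Choose also $G\in C_c^\infty(D)^d$, with $G\cdot\xi=0$, within $\tau$ of $\chi(\nabla u-(\xi\cdot\nabla u)\xi)$ in $L^2$. For $Y^N=-\sqrt2\,N^{-1}\psi\sin(N\xi\cdot x)$ we have

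$$
h_N\nabla u+a\nabla Y^N=\sqrt2\cos(N\xi\cdot x)\,G+R^N,\qquad\limsup_N\|R^N\|_{L^2}\le c\tau,
$$

with $c$ independent of $\tau$. Since $G\cdot\xi=0$,

$$
\int\cos(N\xi\cdot x)\,G\cdot\nabla\zeta=-\int\cos(N\xi\cdot x)(\operatorname{div}G)\,\zeta .
$$

By Rellich's theorem, this tends to zero uniformly for $\|\zeta\|_{H^1}\le1$. Also $Y^N\to0$ uniformly. Hence (3.1) and the coercivity of $B$ give $\limsup\|V^N-Y^N\|_{H^1}\le c\tau$. As $\tau$ is arbitrary,

$$
V^N\to0,\qquad\nabla V^N+h_N\,a^{-1}(\xi\cdot\nabla u)\,\xi\to0\qquad\text{in }L^2.
$$

We insert this in (3.3). Since $h_N^2=\chi^2(1+\cos(2N\xi\cdot x))$, the Riemann–Lebesgue lemma gives (3.4). □

**Corollary 3.1** *At a second-order point, $M=0$ a.e. in $D$.*

**Proof.** Stationarity gives $\operatorname{tr}M=0$ a.e. in $D$. By (3.3) and (3.4), $\int\chi^2a^{-1}\xi\cdot M\xi\ge0$ for all $\chi$ and $\xi$. Letting $\xi$ run through a countable dense set, we find that $M$ is positive semidefinite a.e. in $D$. A positive semidefinite matrix of zero trace is zero. □

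Geometrically, $M=0$ says that $p$ is an infinitesimal bending of the parametrized surface $u:D\to\mathbb R^m$: to first order, $u+tp$ induces the same metric as $u$. The next result is the consequence of this relation that we need.

**Theorem 3.1** *(Normality identity)* *Let $a\in L^\infty(D)$ have a positive lower bound. Let $u,p\in H^1(D)^m$ and $f,g\in L^2(D)^m$ satisfy*

$$
-\operatorname{div}(a\nabla u_j)=f_j,\qquad-\operatorname{div}(a\nabla p_j)=g_j\qquad\text{in }D.
$$

*If*

$$
\sum_j(\nabla u_j\otimes\nabla p_j+\nabla p_j\otimes\nabla u_j)=0\quad\text{a.e. in }D,\tag{3.5}
$$

*then*

$$
\sum_j(g_j\nabla u_j+f_j\nabla p_j)=0\quad\text{a.e. in }D.\tag{3.6}
$$

For smooth functions this follows from the identity

$$
\operatorname{div}\big(2aM-a(\operatorname{tr}M)I\big)=-\sum_j(g_j\nabla u_j+f_j\nabla p_j)-(\operatorname{tr}M)\nabla a.
$$

For measurable $a$, neither $a$ nor $\nabla u$ can be differentiated, and another argument is required.

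**Proof.** Almost every point of $D$ is a Lebesgue point, in the $L^2$ sense, of $a,f,g,\nabla u,\nabla p$. We take such a point as origin. After dividing $a,f,g$ by $a(0)$, we may suppose $a(0)=1$. We must show that

$$
b=\sum_j\big(g_j(0)\nabla u_j(0)+f_j(0)\nabla p_j(0)\big)
$$

vanishes. Let $\mathbb B$ be the unit ball and $\mathbb B'=\frac12\mathbb B$. For small $\lambda>0$ and $x,y\in\mathbb B$, put

$$
K_\lambda(x,y)=\sum_j\big(\nabla u_j(\lambda x)\otimes\nabla p_j(\lambda y)+\nabla p_j(\lambda x)\otimes\nabla u_j(\lambda y)\big),
$$

and let $n(\lambda)=\|K_\lambda\|_{L^2(\mathbb B\times\mathbb B)}$. By (3.5), $K_\lambda(x,x)=0$ for a.e. $x$.

*Step 1: splitting off the sources.* Let $a_\lambda=a(\lambda\,\cdot)$. These functions are uniformly bounded and tend to $1$ in $L^2(\mathbb B)$. Write

$$
\lambda^{-1}u(\lambda\,\cdot)=U^\lambda+\lambda\tilde u^\lambda,\qquad\lambda^{-1}p(\lambda\,\cdot)=P^\lambda+\lambda\tilde p^\lambda,
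$$

where $\tilde u^\lambda,\tilde p^\lambda\in H^1_0(\mathbb B)^m$ solve

$$
-\operatorname{div}(a_\lambda\nabla\tilde u^\lambda)=f(\lambda\,\cdot),\qquad-\operatorname{div}(a_\lambda\nabla\tilde p^\lambda)=g(\lambda\,\cdot).
$$

Then $U^\lambda$ and $P^\lambda$ solve the homogeneous equation with coefficient $a_\lambda$. Apply the energy estimate to $\tilde u^\lambda-f(0)(1-|x|^2)/2d$, and likewise to $\tilde p^\lambda$. This gives, in $L^2(\mathbb B)$,

$$
\nabla\tilde u_j^\lambda\to-\frac{f_j(0)}d\,x,\quad\nabla\tilde p_j^\lambda\to-\frac{g_j(0)}d\,x,\quad\nabla U_j^\lambda\to\nabla u_j(0),\quad\nabla P_j^\lambda\to\nabla p_j(0).
$$

Consequently

$$
K_\lambda(x,y)=H_\lambda(x,y)-\frac\lambda d\,(b\otimes y+x\otimes b)+o(\lambda),\tag{3.7}
$$

where

$$
H_\lambda(x,y)=\sum_j\big(\nabla U^\lambda_j(x)\otimes\nabla P^\lambda_j(y)+\nabla P^\lambda_j(x)\otimes\nabla U^\lambda_j(y)\big).
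$$

All terms are finite sums of products of $L^2$ functions. The remainder in (3.7) is therefore $o(\lambda)$ both in $L^2(\mathbb B\times\mathbb B)$ and, on the diagonal $y=x$, in $L^1(\mathbb B)$.

*Step 2: limits.* The kernel $H_\lambda$ is a symmetric tensor over the span of the $2m$ fields $\nabla U_j^\lambda,\nabla P_j^\lambda$. We diagonalize it in an orthonormal basis for $L^2(\mathbb B)^d$, adding zero terms if necessary:

$$
H_\lambda(x,y)=\sum_{i=1}^{2m}c_i^\lambda\,\nabla\psi_i^\lambda(x)\otimes\nabla\psi_i^\lambda(y).
$$

This holds for all $x,y$ outside a null subset of $\mathbb B$, hence also a.e. on the diagonal. Each $\psi_i^\lambda$ has mean zero, solves the homogeneous equation, and satisfies $\|\nabla\psi_i^\lambda\|_{L^2}\le1$. Moreover, by (3.7),

$$
|c_i^\lambda|\le\|H_\lambda\|_{L^2}\le C_0\,(n(\lambda)+\lambda),
$$

with $C_0$ independent of small $\lambda$.

From any sequence $\lambda\to0$ we can therefore extract a subsequence along which

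$$
\frac{c_i^\lambda}{n(\lambda)+\lambda}\to c_i,\qquad\frac{\lambda}{n(\lambda)+\lambda}\to\mu\in[0,1],\qquad\psi_i^\lambda\rightharpoonup\psi_i\ \text{ in }H^1(\mathbb B).
$$

The $\psi_i$ are harmonic, because $a_\lambda\to1$ in $L^2$. For $\eta\in C_c^\infty(\mathbb B)$, testing the equation with $\eta^2(\psi_i^\lambda-\psi_i)$ gives

$$
\begin{aligned}
\int a_\lambda\eta^2|\nabla(\psi^\lambda_i-\psi_i)|^2={}&-\int a_\lambda\eta^2\,\nabla\psi_i\cdot\nabla(\psi_i^\lambda-\psi_i)\\
&-2\int a_\lambda\eta\,(\psi_i^\lambda-\psi_i)\,\nabla\psi_i^\lambda\cdot\nabla\eta\ \longrightarrow\ 0 .
\end{aligned}
$$

So the gradients converge strongly in $L^2(\mathbb B')$. It follows that $K_\lambda/(n(\lambda)+\lambda)$ converges in $L^2(\mathbb B'\times\mathbb B')$, and on the diagonal in $L^1(\mathbb B')$, to the smooth kernel $K_*=(\partial_{x_k}\partial_{y_l}W)_{k,l}$, where

$$
W(x,y)=\sum_ic_i\,\psi_i(x)\psi_i(y)-\frac\mu{2d}\big((b\cdot x)|y|^2+|x|^2(b\cdot y)\big).\tag{3.8}
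$$

In particular $K_*(x,x)=0$ in $\mathbb B'$.

*Step 3: the limits vanish to second order.* Put $T_{ikl}=\partial_{x_i}\partial_{x_k}\partial_{y_l}W(0,0)$, so that $T_{ikl}=T_{kil}$. Differentiating $K_*(x,x)=0$ and using $W(x,y)=W(y,x)$ gives $T_{ikl}=-T_{ilk}$. Hence

$$
T_{ikl}=-T_{ilk}=-T_{lik}=T_{lki}=T_{kli}=-T_{kil}=-T_{ikl},
$$

and $T=0$. This has two consequences. First, the $\psi_i$ are harmonic, so (3.8) gives $\sum_kT_{kkl}=-\mu b_l$. Thus

$$
\mu\,b=0.\tag{3.9}
$$

Second, $K_*$ vanishes at $(0,0)$ together with all its first derivatives. By interior estimates for harmonic functions, its second derivatives are bounded on $\mathbb B'\times\mathbb B'$ independently of the sequence. For $0<\rho\le\frac12$ we have $n(\rho\lambda)=\|K_\lambda(\rho\,\cdot,\rho\,\cdot)\|_{L^2(\mathbb B\times\mathbb B)}$. Since the sequence was arbitrary, there is a constant $C_1$, independent of $\rho$, such that

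$$
\limsup_{\lambda\to0}\frac{n(\rho\lambda)}{n(\lambda)+\lambda}\le C_1\rho^2.\tag{3.10}
$$

*Step 4: choice of the scales.* Fix $\rho\le\frac12$ with $C_1\rho<\frac12$. By (3.10) there is $\lambda_0>0$ such that $n(\rho\lambda)\le\frac\rho2(n(\lambda)+\lambda)$ for $\lambda\le\lambda_0$. Put $\lambda_k=\rho^k\lambda_0$ and $\nu_k=n(\lambda_k)/\lambda_k$. Then $\nu_{k+1}\le(\nu_k+1)/2$, so the $\nu_k$ are bounded. Step 2 applied to $(\lambda_k)$ therefore yields $\mu>0$, and (3.9) gives $b=0$. □

## 4 Absence of parasitic local minima

**Theorem 4.1** *(Diffusion coefficient)* *Let (2.1) and (2.6) hold, with $q=0$. If*

$$
z=\varphi(a^\dagger)\quad\text{for some }a^\dagger\in C,\tag{4.1}
$$

*then every second-order point $a\in C$ satisfies $\varphi(a)=\varphi(a^\dagger)$ in $\Omega$. In particular:*

*i) every local minimizer of $J$ over $C$ is a global minimizer;*

*ii) every stationary point with $J(a)>0$ is a strict saddle.*

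**Proof.** Let $e=u-\varphi(a^\dagger)\in\mathcal V^m$. By Corollary 3.1, Theorem 3.1 applies with $f=0$ and $g=we$. Since $w>0$ a.e. in $D$,

$$
\sum_je_j\nabla u_j=0\quad\text{a.e. in }D.\tag{4.2}
$$

Let $\eta\in C_c^\infty(D)$. By (2.6) and density, $\ell_j(\eta e_j)=0$. Therefore

$$
0=B(u,\eta e)=\int a\,\nabla\eta\cdot\sum_je_j\nabla u_j+\int\eta\,a\,\nabla u:\nabla e .
$$

The first integral vanishes by (4.2). As $\eta$ is arbitrary,

$$
\nabla u:\nabla e=0\quad\text{a.e. in }D.\tag{4.3}
$$

Now test the state equations for $a$ and for $a^\dagger$ with $e$, and subtract:

$$
\int_\Omega a^\dagger|\nabla e|^2=\int_\Omega(a^\dagger-a)\,\nabla u:\nabla e.\tag{4.4}
$$

The integrand on the right vanishes in $D$ by (4.3), and outside $D$ by (2.2). Hence $e=0$. □

The reason why the number of experiments plays no role is visible in the smooth case. In $D$ one has $\operatorname{div}(a^\dagger\nabla e_j)=X\cdot\nabla u_j$, with the same vector field $X=a\nabla(a^\dagger/a)$ for every $j$. Thus $\operatorname{div}(a^\dagger\nabla e)$ is tangent to the surface $u(D)$, while (4.2) says that $e$ is normal to it.

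We next let the absorption be unknown as well.

**Theorem 4.2** *(Diffusion and absorption)* *Let (2.1) and (2.6) hold. Let $a,a^\dagger\in C$, and let $q,q^\dagger\in L^\infty(\Omega)$ be non-negative and equal outside $D$. Let $z=u^\dagger$ be the state associated with $(a^\dagger,q^\dagger)$. If*

$$
\begin{cases}
a\text{ is a second-order point of }J(\cdot,q),\\
\partial_qJ(a,q)\,k=0\quad\forall k\in C_c^\infty(D),
\end{cases}\tag{4.5}
$$

*then $u=u^\dagger$. This applies to every local minimizer $(a,q)$ with $\operatorname{ess\,inf}_Dq>0$.*

**Proof.** Put $e=u-u^\dagger$ and $\pi=u\cdot p\in W^{1,1}(\Omega)$. Since $\partial_qJ\,k=-\int k\pi$, we have $\pi=0$ in $D$. Corollary 3.1 gives $M=0$ in $D$. Theorem 3.1, with $f=-qu$ and $g=we-qp$, then gives

$$
w\sum_je_j\nabla u_j=q\nabla\pi=0\quad\text{in }D,
$$

so (4.2) holds. Next, for $\eta\in C_c^\infty(D)$,

$$
B(u,\eta p)+B(p,\eta u)=\int a\nabla\pi\cdot\nabla\eta+2\int\eta\,(a\operatorname{tr}M+q\pi).\tag{4.6}
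$$

The right side is zero and the left side equals $\int\eta\,w\,e\cdot u$. Hence $e\cdot u=0$ in $D$. Now $B(u,\eta e)=0$ gives (4.3) as before. If $B^\dagger$ denotes the form (2.3) for $(a^\dagger,q^\dagger)$, then

$$
B^\dagger(e,e)=\int(a^\dagger-a)\,\nabla u:\nabla e+\int(q^\dagger-q)\,u\cdot e=0,
$$

and $e=0$. □

In quantitative photoacoustics [15], one observes the absorbed energies $qu_j$ instead of the states.

**Theorem 4.3** *(Photoacoustics)* *Let $D=\Omega$, $\mathcal V=H^1_0(\Omega)$ and $\ell_j=0$. Let $\gamma_j\in H^1\cap L^\infty(\Omega)$, with $\gamma_1\ge c>0$. Let $a,q,a^\dagger,q^\dagger\in L^\infty(\Omega)$ have positive lower bounds, and put*

$$
J(a,q)=\tfrac12\int_\Omega|qu-q^\dagger u^\dagger|^2 .
$$

*If (4.5) holds, in particular if $(a,q)$ is a local minimizer, then $J(a,q)=0$.*

**Proof.** Let $r=qu-q^\dagger u^\dagger$. For fixed $q$, the functional has the form (2.5) with $w=q^2$ and $z=q^\dagger u^\dagger/q$. So the adjoint state has source $qr$, and $M=0$. By the maximum principle and Stampacchia's estimate, $u,u^\dagger,p$ are bounded. Hence $\pi=u\cdot p\in H^1_0(\Omega)$.

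Stationarity in $q$ reads $r\cdot u=\pi$. The left side of (4.6) is then $\int\eta q\pi$, so (4.6) becomes $B(\pi,\eta)=0$. Thus $\pi=0$. Theorem 3.1, with $f=-qu$ and $g=q(r-p)$, gives $\sum r_j\nabla u_j=0$. With $\kappa=q/q^\dagger$ and $e=r/q^\dagger=\kappa u-u^\dagger$, we have obtained

$$
e\cdot u=0,\qquad\sum_je_j\nabla u_j=0.\tag{4.7}
$$

We check that $e\in H^1_0(\Omega)^m$. Let $\psi\in H^1_0\cap L^\infty$ solve $-\operatorname{div}(a\nabla\psi)=1$. The function $c\exp(-\|q\|_\infty\psi)$ is a subsolution of the state equation, so it lies below $u_1$. Hence $|u|$ has a positive lower bound. By (4.7),

$$
\kappa-1=\frac{(u^\dagger-u)\cdot u}{|u|^2}\in H_0^1\cap L^\infty .
$$

So $e=(\kappa-1)u+(u-u^\dagger)$ belongs to $H^1_0(\Omega)^m$.

Now (4.7) implies $\sum u_j\nabla e_j=0$. Together with $B(u,\eta e)=0$, it also implies $\nabla u:\nabla e=0$. Since $B^\dagger(u^\dagger,e)=0$,

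$$
B^\dagger(e,e)=B^\dagger(\kappa u,e)=\int a^\dagger\Big(\kappa\,\nabla u:\nabla e+\nabla\kappa\cdot\sum_ju_j\nabla e_j\Big)+\int q^\dagger\kappa\,u\cdot e=0 .
$$

Therefore $r=0$. □

Distributed sources and arbitrary data can be allowed when there are at most $d$ experiments with independent gradients.

**Proposition 4.1** *(Arbitrary sources)* *Let $D=\Omega$, $\mathcal V=H^1_0(\Omega)$ and $q=0$, with arbitrary $\ell_j$ and $z$. Let $a$ be a second-order point. If $u$ is $C^1$, with Jacobian matrix of rank $m$, on a connected open subset $\Omega'$ of full measure, then $a$ is a global minimizer.*

**Proof.** Near a point of $\Omega'$, complete $u_1,\dots,u_m$ to a system of $C^1$ coordinates. In these coordinates, $M=0$ says that the vector field $(p_1,\dots,p_m,0,\dots,0)$ has zero symmetric gradient. Hence $p=Su+c$ locally, with $S$ a skew $m\times m$ matrix and $c\in\mathbb R^m$. The rank condition makes $S$ and $c$ unique, so they are constant on $\Omega'$.

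Let $u+v$ be the state of any $\tilde a\in C$. Then $S(u+v)+c=p+Sv$ lies in $\mathcal V^m$. Testing the equation for $\tilde a$ with it gives $\sum_j\ell_j((p+Sv)_j)=0$, because $S$ is skew. Subtracting the case $\tilde a=a$ leaves $\sum_{j,k}S_{jk}\ell_j(v_k)=0$. Thus

$$
\langle u-z,v\rangle_F=B(p,v)=\sum_{j,k}S_{jk}\,\ell_k(v_j)=0,
$$

and $J(\tilde a)=J(a)+\frac12\|v\|_F^2$. □

The following example shows that Theorem 4.1 is beyond the size × curvature conditions even at arbitrarily small contrast. It also shows that parasitic stationary points occur under arbitrarily small noise.

**Proposition 4.2** *(Example)* *Let $d=m=2$, $D=\Omega$, $\mathcal V=H^1_0(\Omega)$, $w=1$, $q=0$, $\ell_j=0$ and $\gamma_j=x_j$. For $\beta>1$ let $C_\beta=\{a:\beta^{-1}\le a\le\beta\}$. Then:*

*i) there is $z\ne\varphi(1)$ in the closure of $\varphi(C_\beta)$ for which $a=1$ is stationary;*

*ii) the radii of curvature of the images of segments of $C_\beta$ have infimum zero.*

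**Proof.** Take $0\ne\psi\in C_c^\infty(\Omega)$, small in $C^4$. Put $p=(-\partial_2\psi,\partial_1\psi)$ and $z(x)=x+\Delta p(x)$. At $a=1$ the state is $u(x)=x$ and the adjoint state is $p$. So $M$ is the symmetric gradient of $p$. It has zero trace and is not identically zero. Hence $a=1$ is stationary, with non-zero residual.

By Piola's identity, $\operatorname{div}(Q\nabla z_j)=0$ for $Q=(\det Dz)(Dz^TDz)^{-1}$. This matrix has determinant one and is close to the identity. At each point its eigenvalues are therefore the arithmetic and harmonic means of $t$ and $1/t$, for some $t\in[1,\beta]$.

We use a classical homogenization result [12] [13]. If each cell of a grid is filled with ever finer parallel layers of two scalar values in equal proportions, the Dirichlet solutions converge in $L^2$. The limit is the solution for the matrix that has, on each cell, the harmonic mean across the layers and the arithmetic mean along them. Approximating $Q$ uniformly by its values on the cells of a fine grid proves i).

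For ii), choose $\chi,\xi$ such that the second limit in (3.4) is not zero. The velocities $V^N$ are non-zero, since $h_N$ is not constant. They tend to zero, and they are orthogonal to $u-z$ by stationarity. So the component $A^N_\perp$ of $A^N$ orthogonal to $V^N$ stays away from zero. The radii of curvature $\|V^N\|_F^2/\|A^N_\perp\|_F$ therefore tend to zero. □

We close this paragraph with the limits of these results.

- Perturbations of both signs and of high frequency are essential. Nothing is claimed about minima created by an active bound, or by a fixed coarse parametrization.
- The set $C$ is not compact, so a descent method could still produce coefficients that degenerate or oscillate indefinitely.
- A gradient or Gauss–Newton iteration does not move from the stationary point of Proposition 4.2. We have not decided whether parasitic stationary points exist for exactly attainable data.
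- Sources inside $D$, beyond Proposition 4.1, remain open, as do time-dependent equations.

## 5 Well-posedness of the regularized problem

We now allow noise, regularization and discretization of the coefficient. The state equation is still solved exactly. We suppose that

$$
\begin{cases}
\partial\Omega\text{ is smooth},\quad D=\Omega,\quad\mathcal V=H^1_0(\Omega),\\
w=1,\quad q=0,\quad\ell_j=0,\quad\gamma_j\in C^\infty(\overline\Omega),\\
s\text{ is an integer with }s>d/2+2.
\end{cases}\tag{5.1}
$$

We write $\|\cdot\|_k$ for the $H^k$ norm and $\|\cdot\|$ for the $L^2$ norm. Multiplying $a$ by a constant does not change the states. We therefore put $a=e^\theta$ and $\Phi(\theta)=\varphi(e^\theta)$, with $\theta$ in

$$
\mathcal E=\Big\{\theta\in H^s(\Omega):\int_\Omega\theta=0\Big\}.
$$

Let $\mathcal E_1\subset\mathcal E_2\subset\cdots$ be closed subspaces with dense union, and set $\mathcal E_\infty=\mathcal E$. Given an a priori guess $\theta_0\in\mathcal E_1$, we minimize over $\mathcal E_n$

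$$
J_\varepsilon(\theta)=\tfrac12\|\Phi(\theta)-z\|^2+\tfrac12\varepsilon^2\|\theta-\theta_0\|_s^2.\tag{5.2}
$$

A second-order point of (5.2) is a point of $\mathcal E_n$ where, in all directions of $\mathcal E_n$, the first derivative vanishes and the second is non-negative. We denote by $\mathcal B_R$ the closed ball of $\mathcal E$ with center $\theta_0$ and radius $R$. It serves to locate these points and is not imposed as a constraint.

**Proposition 5.1** *Let (5.1) hold. For all $R,\tau>0$ there are $\delta>0$ and $n_0$ with the following property. If*

$$
\theta^\dagger\in\mathcal B_R,\qquad\|z-\Phi(\theta^\dagger)\|\le\delta,\qquad0\le\varepsilon\le\delta,\qquad n_0\le n\le\infty,
$$

*then every second-order point $\theta\in\mathcal B_R$ of (5.2) satisfies $\|\Phi(\theta)-\Phi(\theta^\dagger)\|\le\tau$.*

**Proof.** Otherwise there is a sequence of counterexamples with $\delta\to0$ and $n\to\infty$. Along a subsequence, the second-order points and the true parameters converge, weakly in $H^s$ and uniformly, to some $\theta,\theta^\dagger\in\mathcal B_R$. These limits satisfy $\|\Phi(\theta)-\Phi(\theta^\dagger)\|\ge\tau$.

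The map $\Phi$ is smooth on $L^\infty$. So the first and second-order conditions pass to the limit in each direction $h\in\bigcup_{n<\infty}\mathcal E_n$, with $\varepsilon=0$ and $z=\Phi(\theta^\dagger)$. By density and invariance under constants, they hold for all $h\in H^s$. With $a=e^\theta$ they read

$$
J'(a)(ah)=0,\qquad J''(a)(ah,ah)+J'(a)(ah^2)\ge0 .
$$

Since $H^s$ is an algebra containing $1/a$, the coefficient $a$ is a second-order point of $J$. Theorem 4.1 gives $\Phi(\theta)=\Phi(\theta^\dagger)$, a contradiction. □

To pass from a small residual to uniqueness, we require that the Jacobian matrix $Du$ of the true states have rank $d$. For $r,\alpha>0$ let

$$
\mathcal C=\{\theta\in\mathcal B_r:\ |Du(x)\xi|\ge\alpha|\xi|\ \ \forall x\in\overline\Omega,\ \forall\xi\in\mathbb R^d,\text{ where }u=\Phi(\theta)\}.\tag{5.3}
$$

Conditions of this kind are standard for interior data [16] [17]. If $d=2$, $\Omega$ is convex and the $\gamma_j$ include the two coordinates, the rank condition holds for every $\theta\in\mathcal E$ (see [17]). By compactness, $\mathcal C=\mathcal B_r$ for small $\alpha$ in that case.

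**Theorem 5.1** *(Regularized problem)* *Let (5.1) hold. Let $r,\alpha,L>0$ and $R>(r^2+L^2)^{1/2}$ be arbitrary. There are $\varepsilon_0>0$, $n_0$ and $c$ with the following property. If*

$$
0<\varepsilon\le\varepsilon_0,\qquad n_0\le n\le\infty,\qquad z\in\vartheta=\{z\in F:\ d(z,\Phi(\mathcal C\cap\mathcal E_n))<L\varepsilon\},\tag{5.4}
$$

*then:*

*i) $J_\varepsilon$ has a unique global minimizer $\hat\theta$ over $\mathcal E_n$, and $\hat\theta\in\mathcal B_R$;*

*ii) no other local minimizer or second-order point of (5.2) lies in $\mathcal B_R$;*

*iii) for $z,z'\in\vartheta$, the corresponding minimizers satisfy*

$$
\|\Phi(\hat\theta)-\Phi(\hat\theta')\|^2+\varepsilon^2\|\hat\theta-\hat\theta'\|_s^2\le4\|z-z'\|^2;\tag{5.5}
$$

*iv) if $\theta^\dagger\in\mathcal C\cap\mathcal E_n$ and $\|z-\Phi(\theta^\dagger)\|<L\varepsilon$, then $\|\hat\theta-\theta^\dagger\|_1\le c\,\varepsilon^{(s-1)/(s+1)}$.*

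**Proof.** The global input is Proposition 5.1. The rest is a local interpolation argument of the kind used in [5] [6]. The constants $c$ below do not depend on $\varepsilon$, $n$ or $z$.

*Step 1: the Taylor remainder.* Multiplication by an element of $H^{s-1}$ is bounded on $H^k$ for $0\le k\le s-1$. The energy estimate and elliptic regularity therefore give, uniformly for $\theta\in\mathcal B_R$ and $v\in H^1_0\cap H^{s+1}$,

$$
\|\Phi(\theta)\|_{s+1}\le c,\qquad\|v\|_{s+1}\le c\,\|\Delta v+\nabla\theta\cdot\nabla v\|_{s-1}.\tag{5.6}
$$

Let $\theta\in\mathcal B_R$ and $u=\Phi(\theta)$, and suppose that

$$
\|u-\Phi(\theta^\dagger)\|\le\tau\quad\text{for some }\theta^\dagger\in\mathcal C.\tag{5.7}
$$

For small $\tau$, interpolation with (5.6) gives $|Du\,\xi|\ge\alpha|\xi|/2$ on $\overline\Omega$. For any $\theta'\in\mathcal B_R$, put $h=\theta'-\theta$ and $v=\Phi(\theta')-u$. Then

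$$
\Delta v_j+\nabla\theta'\cdot\nabla v_j=-\nabla u_j\cdot\nabla h .
$$

This gives $\|v\|_{s+1}\le c\|h\|_s$. By the rank condition and Poincaré's inequality, it also gives $\|h\|_1\le c\|v\|_2$. Fix a real $k$ with $d/2<k<s-2$. By interpolation,

$$
\|h\|_1\le c\,\|v\|^{\frac{s-1}{s+1}}\|h\|_s^{\frac2{s+1}},\qquad
\|h\|_{L^\infty}\le c\|h\|_k\le c\,\|v\|^{\frac{s-k}{s+1}}\|h\|_s^{\frac{k+1}{s+1}}.\tag{5.8}
$$

Along the segment $[\theta,\theta']$, the derivatives $\dot u,\ddot u$ of the state satisfy

$$
-\operatorname{div}(a\nabla\dot u)=\operatorname{div}(ah\nabla u),\qquad
-\operatorname{div}(a\nabla\ddot u)=\operatorname{div}(2ah\nabla\dot u+ah^2\nabla u).
$$

The gradients of the states are uniformly bounded, so $\|\ddot u\|\le c\|h\|_{L^\infty}\|h\|$. With $\sigma=(s-k-2)/(s+1)\in(0,1)$, Taylor's formula and (5.8) yield

$$
\|v-\Phi'(\theta)h\|\le c\,\|v\|^{1+\sigma}\|h\|_s^{1-\sigma}.\tag{5.9}
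$$

We fix $\tau$ so small that, in addition, $c\,\tau^\sigma(2R)^{1-\sigma}\le\frac12$ for this constant $c$.

*Step 2: second-order points have residual $O(\varepsilon)$.* Choose $\theta^\dagger$ as in iv), and let $\theta\in\mathcal B_R$ be a second-order point. For $\varepsilon_0$ small and $n_0$ large, Proposition 5.1 gives (5.7). Take $\theta'=\theta^\dagger$ in Step 1. Then $\|v-\Phi'(\theta)h\|\le\frac12\|v\|$, and stationarity in the direction $h$ gives

$$
\begin{aligned}
\tfrac12\|v\|^2\le\langle v,\Phi'(\theta)h\rangle&=\langle\Phi(\theta^\dagger)-z,\Phi'(\theta)h\rangle+\varepsilon^2\langle\theta-\theta_0,h\rangle_s\\
&\le\tfrac32L\varepsilon\|v\|+2R^2\varepsilon^2 .
\end{aligned}
$$

Hence

$$
\|\Phi(\theta)-\Phi(\theta^\dagger)\|\le(3L+2R)\,\varepsilon,\qquad\|\Phi(\theta)-z\|\le(4L+2R)\,\varepsilon.\tag{5.10}
$$

*Step 3: quadratic growth.* Now let $\theta'\in\mathcal B_R\cap\mathcal E_n$ be arbitrary. By stationarity of $\theta$,

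$$
J_\varepsilon(\theta')-J_\varepsilon(\theta)=\tfrac12\|v\|^2+\tfrac12\varepsilon^2\|h\|_s^2+\langle\Phi(\theta)-z,\ v-\Phi'(\theta)h\rangle .
$$

By (5.9) and (5.10), the last term is bounded in modulus by

$$
c\,\varepsilon^\sigma\|v\|^{1+\sigma}(\varepsilon\|h\|_s)^{1-\sigma}\le c\,\varepsilon^\sigma\big(\|v\|^2+\varepsilon^2\|h\|_s^2\big).
$$

After reducing $\varepsilon_0$, we obtain

$$
J_\varepsilon(\theta')-J_\varepsilon(\theta)\ge\tfrac14\big(\|v\|^2+\varepsilon^2\|h\|_s^2\big).\tag{5.11}
$$

So there is at most one second-order point in $\mathcal B_R$.

*Step 4: conclusion.* A global minimizer over $\mathcal E_n$ exists, because $H^s$ embeds compactly in $L^\infty$. Any global minimizer satisfies

$$
\varepsilon^2\|\hat\theta-\theta_0\|_s^2\le2J_\varepsilon(\theta^\dagger)\le\varepsilon^2(L^2+r^2).
$$

It is therefore a second-order point in $\mathcal B_R$. This proves i) and ii).

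For iii), write (5.11) for $z$ at $\hat\theta$ and for $z'$ at $\hat\theta'$, and add. With $v=\Phi(\hat\theta')-\Phi(\hat\theta)$ and $h=\hat\theta'-\hat\theta$, this gives

$$
\tfrac12\big(\|v\|^2+\varepsilon^2\|h\|_s^2\big)\le\langle z'-z,v\rangle,
$$

which implies (5.5). Finally, iv) follows from (5.8) and (5.10). □

In [1], local minima are suppressed by taking $\varepsilon$ above a threshold that grows with the size of the admissible set. For the present problem they are suppressed, in a ball of any prescribed large size, by taking $\varepsilon$ below a threshold and the discretization fine enough. This is compatible with convergence as the noise tends to zero. The conclusion differs from Q-wellposedness in the sense of [1], since it asserts no quasiconvexity and allows saddle points. The thresholds $\varepsilon_0$ and $n_0$ come from a compactness argument and are not explicit.

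## References

[1] G. CHAVENT, "A new sufficient condition for the well-posedness of non-linear least square problems arising in identification and control", INRIA Report 1121, (1989)

[2] G. CHAVENT, K. KUNISCH, "A geometric theory for the $L^2$-stability of the inverse problem in a 1-D elliptic equation from an $H^1$-observation", Appl. Math. Optim. 27, pp 231-260, (1993)

[3] G. CHAVENT, K. KUNISCH, "The output least squares identifiability of the diffusion coefficient from an $H^1$-observation in a 2-D elliptic equation", ESAIM: COCV 8, pp 423-440, (2002)

[4] G. CHAVENT, "Nonlinear Least Squares for Inverse Problems", Springer, (2009)

[5] M. V. DE HOOP, L. QIU, O. SCHERZER, "Local analysis of inverse problems: Hölder stability and iterative reconstruction", Inverse Problems 28, 045001, (2012)

[6] R. NICKL, "Bayesian Non-linear Statistical Inverse Problems", EMS Press, (2023)

[7] R. V. KOHN, B. D. LOWE, "A variational method for parameter identification", RAIRO Modél. Math. Anal. Numér. 22, pp 119-158, (1988)

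[8] I. KNOWLES, "Parameter identification for elliptic problems", J. Comput. Appl. Math. 131, pp 175-194, (2001)

[9] S. WANG, "Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability", arXiv:2601.09007, (2026)

[10] G. S. ALBERTI, R. PETIT, C. POON, I. WALDSPURGER, "On the non-convexity issue in the radial Calderón problem", arXiv:2507.03379, (2025)

[11] K. A. LURIE, "Applied Optimal Control Theory of Distributed Systems", Plenum, (1993)

[12] F. MURAT, L. TARTAR, "Calculus of variations and homogenization", in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, (1997)

[13] G. ALLAIRE, "Shape Optimization by the Homogenization Method", Springer, (2002)

[14] R. V. KOHN, M. VOGELIUS, "Identification of an unknown conductivity by means of measurements at the boundary", SIAM-AMS Proc. 14, pp 113-123, (1984)

[15] G. BAL, K. REN, "Multi-source quantitative photoacoustic tomography in a diffusive regime", Inverse Problems 27, 075003, (2011)

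[16] G. BAL, G. UHLMANN, "Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions", Comm. Pure Appl. Math. 66, pp 1629-1652, (2013)

[17] G. S. ALBERTI, Y. CAPDEBOSCQ, "Lectures on Elliptic Methods for Hybrid Inverse Problems", Société Mathématique de France, (2018)
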